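# WASSERSTEIN REPRESENTATIONS OF A SEMI-DISTANCE ON SYMMETRIC CONES AND AN OBSTRUCTION ON THE EXCEPTIONAL CONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miao, Huang, Lim and Chen defined a semi-distance d on a symmetric cone by a formula that, for matrices, gives the squared Wasserstein distance between centered Gaussian measures. We determine when d is itself a squared 2-Wasserstein distance between probability measures, Gaussian or not. On the 27-dimensional exceptional cone it is not. We give 51 points on which d cannot be matched within a factor smaller than $1+10^{-6}$, either by measures on a separable Hilbert space or by orbits of a group of Hilbert space isometries. For each symmetric cone without an exceptional factor, we compute the least $N$ for which measures on $\mathbb R^N$ represent d exactly on the whole cone. For the second-order cone in $\mathbb R^n$ this number is $\Theta(2^{n/2})$, whereas $N=O(\varepsilon^{-2}n^2\log n)$ suffices if a factor $1+\varepsilon$ is allowed, $0<\varepsilon\le1$.

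2020 *Mathematics Subject Classification.* 90C25, 17C40, 49Q22, 51F30.

*Key words and phrases.* Symmetric cone, second-order cone, semi-distance, Wasserstein distance, octonions.

## 1. Introduction

Let $\mathbb V$ be a Euclidean Jordan algebra with cone of squares $\mathcal K$. Proximal methods minimize a convex function $f$ over $\mathcal K$ through subproblems of the form
$$\min_{x\in\mathcal K}\ f(x)+\lambda_kD(x,x^k),$$
so their behavior depends on the geometry of $D$. Miao, Huang, Lim and Chen [13] proposed to take for $D$ the function
$$\mathrm d(x,y)=\operatorname{tr}(x+y)-2F(x,y),\qquad F(x,y):=\operatorname{tr}\big(P(x^{1/2})y\big)^{1/2},\tag{1.1}$$
where $P$ is the quadratic representation. They showed that on the second-order cone it is a semi-distance, and that it yields a proximal distance in the sense of [1]. Miao and Chen [12] extended both statements to all symmetric cones.

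For real positive semidefinite matrices, d has two further descriptions [2]:
$$\mathrm d(A,B)=\min_{U^TU=I}\|A^{1/2}-B^{1/2}U\|_F^2=W_2^2\big(\mathcal N(0,A),\mathcal N(0,B)\big).\tag{1.2}$$
The first, the Procrustes formula, turns the subproblem into a Euclidean proximal step for a matrix factor. The second makes it a problem of optimal transport. In the remarks after [13, Theorem 2.3], the Procrustes formula is the reason given for d being a semi-distance on matrices, and no such formula is offered for other cones. We ask how far (1.2) extends when arbitrary groups and measures are allowed.

Let $X\subset\mathcal K$ and $\varepsilon\ge0$. A *Wasserstein representation of $X$ with error $\varepsilon$* is a family of probability measures $\mu_x$ with finite second moments on a separable Hilbert space such that
$$\mathrm d(x,y)\le W_2^2(\mu_x,\mu_y)\le(1+\varepsilon)\,\mathrm d(x,y)\qquad(x,y\in X).$$
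A *Procrustes representation* is defined in the same way with $\inf_{g\in G}\|\phi(x)-g\phi(y)\|^2$ in the middle. Here $\phi$ maps $X$ into a Hilbert space and $G$ is a group of isometries of that space. No regularity in $x$ is assumed. A representation with error $0$ is called *exact*.

One weaker notion covers both. An *$\varepsilon$-lift* of $X$ is a family of nonempty subsets $S_x$ of a Hilbert space such that, for all $x,y\in X$,

(L1) $\|u-v\|^2\ge \mathrm d(x,y)$ for all $u\in S_x$ and $v\in S_y$;

(L2) $\inf_{v\in S_y}\|u-v\|^2\le(1+\varepsilon)\,\mathrm d(x,y)$ for all $u\in S_x$.

For a Procrustes representation, take $S_x=G\phi(x)$. For a Wasserstein representation, work in the space of square integrable random vectors on $[0,1]^{\mathbb N}$. Let $S_x$ consist of those that have law $\mu_x$ and depend on finitely many coordinates. An unused coordinate then completes any $u\in S_x$ to an optimal coupling.

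Several earlier results bear on the question. Lebedeva, Petrunin and Zolotov [9] lift finite trees to Hilbert space and obtain curvature restrictions on its quotients. We use their device of lifting along a tree. Léger, Todeschi and Vialard [10] prove that the Wasserstein space over $\mathbb R^N$ and the matrix cone in (1.2) have nonnegative cross-curvature.

In finite-dimensional smooth geometry, it is known that no Riemannian submersion maps a round sphere onto the Cayley plane (see [18]). Foliations of spheres have also been linked to Clifford systems and Jordan algebras [11, 14]. These results do not cover finite sets, approximation or infinite dimension.

Concerning dimension, Kloeckner [8] showed that the Wasserstein space over $\mathbb R^N$ contains no isometric copy of $\mathbb R^{N+1}$. Regev and Vidick [15] derived anticommutation relations, and hence exponential lower bounds, from distances in the nuclear norm. Proposition 3.4 follows their strategy, with measures in place of matrices.

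Our results are the following.

- In Section 2 we exhibit 51 points of the exceptional cone that have no $\varepsilon$-lift for $\varepsilon<10^{-6}$. The constant is not optimized, but for these points it cannot be raised above $1/17$. The cone has nonnegative Alexandrov curvature and nonnegative cross-curvature, so neither condition detects the obstruction.
- In Section 3 we find the least dimension of an exact Wasserstein representation of each symmetric cone without an exceptional factor. It is exponential for the second-order cone, and we show that a polynomial dimension suffices there for any fixed positive error.

Section 4 lists the questions that remain.

All Hilbert spaces below are real. The algebra $\mathbb V$ has identity $e$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, and $\mathcal K^n$ is the second-order cone in $\mathbb R^n$. We write $U\sim\mu$ when $U$ has law $\mu$, so that $W_2^2(\mu,\nu)$ is the minimum of $\mathbb E\|U-V\|^2$ over $U\sim\mu$, $V\sim\nu$. We use three standard facts from [17]: couplings can be glued along a common marginal, $W_2$ is complete, and an optimal coupling on $\mathbb R^N$ has monotone support.

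## 2. An obstruction on the exceptional cone

We first collect the facts needed from [3]. Every Euclidean Jordan algebra is a product of simple ones, and d is the sum of the corresponding functions on the factors. A simple algebra is $\mathbb R$, the algebra of a second-order cone, the algebra of Hermitian matrices over $\mathbb R$, $\mathbb C$ or $\mathbb H$, or the *exceptional* algebra of $3\times3$ Hermitian matrices over the octonions $\mathbb O$.

A primitive idempotent $c$ satisfies $P(c)y=\langle c,y\rangle c$. Hence
$$F(x,y)=\langle x,y\rangle^{1/2}\quad\text{if $x$ has rank at most one.}\tag{2.1}$$

Write $\mathbb O=\mathbb H\oplus\mathbb H\mathbf l$, where $\mathbb H$ has the basis $1,\mathbf i,\mathbf j,\mathbf k$. For quaternions $p,q$ we have $p(q\mathbf l)=(qp)\mathbf l$ and $\overline{q\mathbf l}=-q\mathbf l$. These rules show that $a\bar b=a'\overline{b'}$ in each row of the table
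$$\begin{array}{cc|cc|c}
a&b&a'&b'&a\bar b=a'\overline{b'}\\ \hline
1&1&\mathbf i&\mathbf i&1\\
\mathbf j&1&-\mathbf k&\mathbf i&\mathbf j\\
\mathbf j&\mathbf l&-\mathbf k&\mathbf{il}&-\mathbf{jl}\\
1&\mathbf l&-\mathbf i&\mathbf{il}&-\mathbf l
\end{array}\tag{2.2}$$
In an associative algebra, $\overline{a'}a$ would have to be the same in all four rows. Here it changes sign between the first row and the last. This sign is the source of the obstruction.

For $\xi=(a,b,t)\in\mathbb O^2\times\mathbb R$, put
$$[\xi]:=\begin{bmatrix}|a|^2&a\bar b&ta\\ b\bar a&|b|^2&tb\\ t\bar a&t\bar b&t^2\end{bmatrix}.$$
Two octonions generate an associative algebra, so $[\xi]^2=\|\xi\|^2[\xi]$. Since also $\operatorname{tr}[\xi]=\|\xi\|^2$, the matrix $[\xi]$ belongs to the exceptional cone and has rank at most one.

By a *coordinate plane* we mean a subspace $\Pi=\mathbb Ra\times\mathbb Rb$ of $\mathbb O^2$ with $|a|=|b|=1$. For $\xi,\zeta\in\Pi\times\mathbb R$, comparing entries gives $\langle[\xi],[\zeta]\rangle=\langle\xi,\zeta\rangle^2$. By (2.1),
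$$\mathrm d([\xi],[\zeta])=\|\xi-\zeta\|^2\quad\text{if }\xi,\zeta\in\Pi\times\mathbb R\text{ and }\langle\xi,\zeta\rangle\ge0.\tag{2.3}$$

With $(a,b,a',b')$ running through the rows of (2.2), define
$$\begin{aligned}
A&:=\Big\{0,\ \pm(\tfrac12,0),\ \pm(a,0),\ \pm(0,b),\ \pm\tfrac1{\sqrt2}(a,b)\Big\},\\
A'&:=\Big\{0,\ \pm(\tfrac{\mathbf i}2,0),\ \pm(a',0),\ \pm(0,b'),\ \pm\tfrac1{\sqrt2}(a',-b')\Big\},\\
X_0&:=\big\{[0,1],[0,2]\big\}\cup\big\{[\tfrac\alpha2,\tfrac12],\ [\alpha,0]\ \big|\ \alpha\in A\cup A'\big\}.
\end{aligned}$$
The sets $A,A'\subset\mathbb O^2$ have 19 elements each and meet only in $0$. There are 37 points $[\frac\alpha2,\frac12]$ and 12 distinct points $[\alpha,0]$. Thus $X_0$ has 51 elements.

For the next two lemmas, fix $s=10^{-3}$ and suppose that $(S_x)$ is an $\varepsilon$-lift of $X_0$ with $\varepsilon<s^2$. For $x\ne y$, call $u\in S_x$ and $v\in S_y$ *aligned* if $\|u-v\|^2\le(1+s^2)\mathrm d(x,y)$. This relation is symmetric. By (L2), each $u\in S_x$ is aligned with some element of $S_y$.

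**Lemma 2.1.** *Let $\Pi$ be a coordinate plane, and let $\xi_0,\dots,\xi_k\in\Pi\times\mathbb R$ have pairwise nonnegative inner products, with $[\xi_i]\in X_0$. Suppose that $\xi_0=\sum_{i\ge1}t_i\xi_i$ is a convex combination. If $z_i\in S_{[\xi_i]}$ and each of $z_1,\dots,z_k$ is aligned with $z_0$, then*
$$\Big\|z_0-\sum_{i\ge1}t_iz_i\Big\|^2\le s^2\sum_{i\ge1}t_i\|\xi_i-\xi_0\|^2.$$

*Proof.* The left side equals
$$\sum_{i\ge1}t_i\|z_i-z_0\|^2-\sum_{1\le i<j}t_it_j\|z_i-z_j\|^2.$$
The same expression formed with the $\xi_i$ is zero. Using (2.3), bound the first sum above by alignment and the second sum below by (L1). $\square$

A *chart over $A$* is a choice of vectors
$$u\in S_{[0,1]},\quad w\in S_{[0,2]},\quad m_\alpha\in S_{[\alpha/2,1/2]},\quad v_\alpha\in S_{[\alpha,0]}\qquad(\alpha\in A)$$
such that all pairs $(u,w)$, $(u,m_\alpha)$ and $(m_\alpha,v_\alpha)$ are aligned. These pairs are the edges of a tree. Therefore a chart exists, and any one of its vectors can be prescribed in the corresponding set. For a chart we put
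$$o:=2u-w,\qquad o_\alpha:=\tfrac12(v_\alpha+v_{-\alpha}),\qquad q_\alpha:=\tfrac12(v_\alpha-v_{-\alpha}).$$
Note that $q_{-\alpha}=-q_\alpha$. Charts over $A'$ are defined in the same way, and the next lemma holds for them too.

**Lemma 2.2.** *Every chart over $A$ has the following properties.*

- **(a)** *$\|o_\alpha-o\|\le4s$ for all $\alpha\in A$.*
- **(b)** *If the vectors $\alpha_i\in A$ lie in one coordinate plane and $\sum t_i\alpha_i=0$ with $t_i\in\mathbb R$, then $\|\sum t_iq_{\alpha_i}\|\le4s\sum|t_i|$.*
- **(c)** *$\|q_\alpha\|^2\le1+8s$ for every unit vector $\alpha\in A$.*

*Proof.* All elements of $A$ have norm at most one. Lemma 2.1, applied to the midpoint $(\frac\alpha2,\frac12)$ of $(0,1)$ and $(\alpha,0)$, gives
$$\|2m_\alpha-u-v_\alpha\|\le\sqrt2\,s.$$
Next let $\sum t_i\alpha_i=0$ be a convex combination within a coordinate plane. Then
$$(0,1)=\tfrac13(0,2)+\tfrac23\sum t_i\big(\tfrac{\alpha_i}2,\tfrac12\big),$$
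and these points have pairwise nonnegative inner products. The sum on the right side of Lemma 2.1 is at most $\frac13+\frac23\cdot\frac12=\frac23$. Hence $\|3u-w-2\sum t_im_{\alpha_i}\|\le\sqrt6\,s$. The two estimates together yield
$$\Big\|\sum t_iv_{\alpha_i}-o\Big\|\le(\sqrt2+\sqrt6)s\le4s.\tag{2.4}$$

(a) Apply (2.4) to $\frac12\alpha+\frac12(-\alpha)=0$.

(b) After changing signs and scaling, we may assume that the $t_i$ are convex weights. Apply (2.4) to $(\alpha_i)$ and to $(-\alpha_i)$, and take half the difference.

(c) The triangle inequality through $m_{\pm\alpha}$ gives $\|v_{\pm\alpha}-u\|^2\le2(1+s^2)$. By (L1), $\|o-u\|=\|u-w\|\ge1$, so $\|o_\alpha-u\|\ge1-4s$ by (a). The parallelogram law now gives
$$\|q_\alpha\|^2\le2(1+s^2)-(1-4s)^2\le1+8s.\qquad\square$$

**Theorem 2.3.** *The set $X_0$ has no $\varepsilon$-lift with $\varepsilon<10^{-6}$. In particular, a symmetric cone with an exceptional factor has neither a Wasserstein nor a Procrustes representation with error less than $10^{-6}$.*

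*Proof.* Suppose that such a lift exists, and choose a chart over $A$. The points $[\frac12,0,0]$ and $[\frac{\mathbf i}2,0,0]$ coincide. We can therefore choose a chart over $A'$, whose vectors we mark with primes, such that
$$v'_{(\mathbf i/2,0)}=v_{(1/2,0)}.$$
Put $q:=q_{(1,0)}$ and $q':=q'_{(\mathbf i,0)}$. We obtain two incompatible bounds for $\langle q,q'\rangle$.

*Step 1: a lower bound.* Lemma 2.2(a) and (b) give $\|v_{(1/2,0)}-o-\frac12q\|\le4s+6s$, and the same estimate holds in the second chart. Thus
$$\|o-o'+\tfrac12(q-q')\|\le20s.\tag{2.5}$$
By (L1), Lemma 2.2(a) and (2.5),
$$1\le\|v_{(1,0)}-v'_0\|\le\|o+q-o'\|+8s\le\tfrac12\|q+q'\|+28s.$$
Hence $\|q+q'\|^2\ge4-224s$. With Lemma 2.2(c), this implies
$$\langle q,q'\rangle\ge1-120s,\qquad\|q-q'\|^2\le256s.\tag{2.6}$$
Returning to (2.5), we also find that
$$\|o_\alpha-o'_\beta\|\le8\sqrt s+28s\le9\sqrt s\qquad(\alpha\in A,\ \beta\in A').\tag{2.7}$$

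*Step 2: orthogonal points.* Let $\alpha\in A$ and $\beta\in A'$ be unit vectors with $\langle[\alpha,0],[\beta,0]\rangle=0$. Then $\mathrm d([\pm\alpha,0],[\pm\beta,0])=2$. By (L1), (2.7) and Lemma 2.2(c),
$$\begin{aligned}
2&\le\tfrac12\|v_\alpha-v'_\beta\|^2+\tfrac12\|v_{-\alpha}-v'_{-\beta}\|^2\\
&=\|o_\alpha-o'_\beta\|^2+\|q_\alpha-q'_\beta\|^2\\
&\le81s+2+16s-2\langle q_\alpha,q'_\beta\rangle.
\end{aligned}$$
The same holds with $-\beta$ in place of $\beta$, so
$$|\langle q_\alpha,q'_\beta\rangle|\le50s.\tag{2.8}$$

*Step 3: an upper bound.* Write
$$\Phi(a,a'):=\langle q_{(a,0)},q'_{(a',0)}\rangle,\qquad\Psi(b,b'):=\langle q_{(0,b)},q'_{(0,b')}\rangle.$$
Fix a row of (2.2), and let $\alpha=(a,b)/\sqrt2$ and $\beta=(a',-b')/\sqrt2$. Then
$$\langle[\alpha,0],[\beta,0]\rangle=\tfrac12-\tfrac12\langle a\bar b,a'\overline{b'}\rangle=0,$$
so (2.8) applies. By Lemma 2.2(b), the vectors $q_{(a,0)}+q_{(0,b)}$ and $q'_{(a',0)}-q'_{(0,b')}$ lie within $14s$ of $\sqrt2q_\alpha$ and $\sqrt2q'_\beta$, respectively. Consequently,
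$$\big|\langle q_{(a,0)}+q_{(0,b)},\,q'_{(a',0)}-q'_{(0,b')}\rangle\big|\le100s+28s\sqrt{2+16s}+196s^2\le140s.$$
The two mixed terms on the left also satisfy (2.8), because $[a,0,0]\perp[0,b',0]$ and $[0,b,0]\perp[a',0,0]$. Therefore
$$|\Phi(a,a')-\Psi(b,b')|\le240s.$$
The four rows of (2.2) now show that consecutive terms of the sequence
$$\Phi(1,\mathbf i),\quad\Psi(1,\mathbf i),\quad\Phi(\mathbf j,-\mathbf k),\quad\Psi(\mathbf l,\mathbf{il}),\quad\Phi(1,-\mathbf i)$$
differ by at most $240s$. The first term is $\langle q,q'\rangle$ and the last is $-\langle q,q'\rangle$. Hence $\langle q,q'\rangle\le480s=0.48$. This contradicts (2.6), which gives $\langle q,q'\rangle\ge0.88$. $\square$

We add three comments on Theorem 2.3.

(1) The obstruction persists in the interior of the cone, where proximal iterates lie. Indeed, d is continuous. Given $\varepsilon<\varepsilon'<10^{-6}$, an $\varepsilon$-lift of $X_0+te$ with $t>0$ small enough rescales to an $\varepsilon'$-lift of $X_0$.

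(2) The primitive idempotents of the exceptional algebra, with the distance $\arccos F$, form the Cayley plane of diameter $\pi/2$. There is no submetry $\sigma$ onto this plane from the unit sphere of any Hilbert space, taken with its angular metric. Otherwise the sets $S_{tc}=\sqrt t\,\sigma^{-1}(c)$ would give a $0$-lift of $X_0$.

(3) Step 3 is a finite, quantitative version of a classical fact: the only isometries of $S^{15}$ that preserve each octonionic Hopf fiber are $\pm I$ [5].

The next construction limits any improvement of Theorem 2.3 that uses only points of rank at most one.

**Proposition 2.4.** *The elements of rank at most one in the exceptional cone have a Wasserstein representation with error $1/17$ by centered Gaussian measures on $\mathbb R^{27}$.*

*Proof.* For a primitive idempotent $c$, let $Q_c$ be the orthogonal projection of $\mathbb V$ onto the 9-dimensional space $\{z\mid c\circ z=0,\ \operatorname{tr}z=0\}$. For $t\ge0$ put $\mu_{tc}=\mathcal N(0,\frac{2t}{17}Q_c)$.

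The automorphisms of $\mathbb V$ act transitively on pairs of primitive idempotents with a given inner product [7]. We may thus assume that two given ones are $c=\operatorname{diag}(1,0,0)$ and $c'=RcR^T$. Here $R$ is a real rotation of the first two coordinates, through an angle with cosine $\kappa=F(c,c')\in[0,1]$.

The range of $Q_c$ has an orthonormal basis consisting of $f_0=\operatorname{diag}(0,1,-1)/\sqrt2$ and eight matrices $f_1,\dots,f_8$ supported on the entries $(2,3)$ and $(3,2)$. The matrix $(\langle f_i,Rf_jR^T\rangle)$ is diagonal, with entries $\frac12(1+\kappa^2),\kappa,\dots,\kappa$. Hence $\operatorname{tr}(Q_cQ_{c'}Q_c)^{1/2}=\frac12(1+\kappa^2)+8\kappa$. By (1.1) and (1.2),
$$\begin{aligned}
\mathrm d(tc,t'c')&=(\sqrt t-\sqrt{t'})^2+2\sqrt{tt'}(1-\kappa),\\
W_2^2(\mu_{tc},\mu_{t'c'})&=\tfrac{18}{17}(\sqrt t-\sqrt{t'})^2+\tfrac{17+\kappa}{17}\cdot2\sqrt{tt'}(1-\kappa).
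\end{aligned}$$
The claim follows by comparing terms. $\square$

Finally, we check that the usual curvature conditions do not explain Theorem 2.3. For real matrices, the next statement is derived in [2, 10] from the Procrustes formula. That route is closed on the exceptional cone, so we argue inside the algebra.

**Proposition 2.5.** *On every symmetric cone, $\sqrt{\mathrm d}$ is a geodesic metric with nonnegative cross-curvature. That is, for $x,y_0,y_1\in\mathcal K$ and $t\in(0,1)$ there is $y_t\in\mathcal K$ such that, for all $z\in\mathcal K$,*
$$\mathrm d(y_t,x)-\mathrm d(y_t,z)\le(1-t)\big[\mathrm d(y_0,x)-\mathrm d(y_0,z)\big]+t\big[\mathrm d(y_1,x)-\mathrm d(y_1,z)\big].$$
*In particular, the metric has nonnegative Alexandrov curvature.*

*Proof.* We start from the Jordan version of a variational formula known for matrices [2]:
$$2F(x,y)=\inf_{h\in\operatorname{int}\mathcal K}\ \langle x,h\rangle+\langle y,h^{-1}\rangle.\tag{2.9}$$
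For interior $x$, put $h=P(x^{-1/2})g$ and $p=(P(x^{1/2})y)^{1/2}$. The expression on the right becomes $2\operatorname{tr}p+\langle(p-g)^2,g^{-1}\rangle$. Its second term is nonnegative, and tends to zero for $g=p+\tau e$ as $\tau\downarrow0$. For boundary $x$, take the infimum of (2.9) over the points $x+\tau e$, $\tau>0$. The substitution $h\mapsto P(r)h$ in (2.9) also shows that $F(P(r)x,y)=F(x,P(r)y)$ for interior $r$.

Fix an interior $x$, and let $h=\sum\lambda_ic_i$ be the spectral decomposition of an interior point. Each $a\mapsto\langle P(a)x,c_i\rangle$ is a nonnegative quadratic form on $\mathbb V$. Its bilinear form $B_i$ therefore satisfies $\lambda_iB_i(a,a)+\lambda_i^{-1}B_i(b,b)\ge2B_i(a,b)$. Since $\sum B_i(a,b)=\langle x,a\circ b\rangle$, formula (2.9) gives
$$F(P(a)x,P(b)x)\ge\langle x,a\circ b\rangle\qquad(a,b\in\mathbb V).\tag{2.10}$$
The identity $P(x^{1/2})P(b)x=(P(x^{1/2})b)^2$ shows that equality holds when $a=e$ and $b\in\mathcal K$. It also shows that $b\mapsto P(b)x$ is a bijection of $\mathcal K$ and of $\operatorname{int}\mathcal K$.

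In terms of the norm $\|a\|_x=\langle x,a^2\rangle^{1/2}$, we have proved that $\sqrt{\mathrm d}(P(a)x,P(b)x)\le\|a-b\|_x$ for $a,b\in\mathcal K$, with equality for $a=e$. This gives the triangle inequality through $x$, and by continuity through any point. The other metric axioms are in [12]. Moreover, segments starting at $e$ are mapped to shortest paths. Metric balls are compact because $\mathrm d(0,y)=\operatorname{tr}y$, so shortest paths between boundary points arise as limits.

Next, $b\mapsto F(P(b)x,z)$ is convex on $\operatorname{int}\mathcal K$. To see this, take an interior $r$, put $x'=P(r)x$, and write $P(r)z=P(k)x'$ with $k\in\mathcal K$. For $b=P(r)a$, (2.10) gives
$$F(P(b)x,z)=F(P(a)x',P(k)x')\ge\langle x',a\circ k\rangle,$$
with equality at $b=r^2$. The function thus has a supporting linear function at every interior point.

Let $y_i=P(b_i)x$ be interior points, and set $b_t=(1-t)b_0+tb_1$ and $y_t=P(b_t)x$. Then
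$$\mathrm d(y_t,x)-\mathrm d(y_t,z)=\operatorname{tr}(x-z)-2\langle x,b_t\rangle+2F(P(b_t)x,z)$$
is convex in $t$, which proves the inequality. Since $\operatorname{tr}y_t\le\max_i\operatorname{tr}y_i$, the boundary case follows by passing to a convergent subsequence. The last assertion is [10, Proposition 1.3], by which a geodesic space with nonnegative cross-curvature has nonnegative Alexandrov curvature. $\square$

## 3. The least dimension of a Wasserstein representation

We now turn to cones for which exact representations exist, and determine how large they must be.

**Definition 3.1.** The *Wasserstein dimension* $w(\mathcal K)$ is the least $N$ such that the whole cone $\mathcal K$ has an exact Wasserstein representation by measures on $\mathbb R^N$. If there is no such $N$, we put $w(\mathcal K)=\infty$.

Define $\delta(a)=1,2,4,4,8,8,8,8$ for $a=1,\dots,8$, and $\delta(a+8)=16\delta(a)$. By the classification of Clifford systems [4], a nonzero Euclidean space carries $a+1$ pairwise anticommuting symmetric involutions exactly when its dimension is a multiple of $2\delta(a)$.

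Write $\mathbb V=\mathbb R^k\times\mathbb V_1\times\dots\times\mathbb V_m$, where each $\mathbb V_l$ is simple of rank $r_l\ge2$. Let $a_l$ be the common dimension of the off-diagonal Peirce spaces of $\mathbb V_l$. Thus $a_l=1,2,4$ for real, complex and quaternionic matrices, and $a_l=n-2$ for $\mathcal K^n$. Put
$$N_0:=\sum_{l=1}^mr_l\,\delta(a_l),\qquad N_*:=\max\Big\{N_0,\ \Big\lceil\frac{N_0+k}2\Big\rceil\Big\}.$$

**Proposition 3.2.** *If $\mathbb V$ has no exceptional factor, then $\mathcal K$ has an exact representation by Gaussian measures, possibly degenerate, on $\mathbb R^{N_*}$.*

*Proof.* Each $\mathbb V_l$ has a Jordan homomorphism $\pi_l$ into the real symmetric matrices of order $r_l\delta(a_l)$ that multiplies traces by $\delta(a_l)$. For matrix algebras, regard a matrix as a real linear map. For second-order cones, take $\pi_l(x)=x_0I+\sum_{i\ge1}x_i\gamma_i$ with anticommuting symmetric involutions $\gamma_i$. Homomorphisms preserve $P$ and square roots, so $\pi_l/\delta(a_l)$ preserves d.

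Form a block diagonal covariance matrix from the blocks $\pi_l(x_l)/\delta(a_l)$ and from $N_*-N_0\le k$ of the scalar coordinates. At most $N_*$ scalar coordinates remain. Use their square roots, padded with zeros, as the mean. The squared distance between two Gaussian measures is the squared distance between their means plus (1.2), which proves the claim. $\square$

For the lower bound, let $C(\nu,\nu')$ be the maximum of $\mathbb E\langle U,V\rangle$ over $U\sim\nu$, $V\sim\nu'$. Let $M(\nu)$ be the mean of $\nu$, and let $E(\nu)$ be the span of all differences of points in its support. Then
$$C(\nu,\nu')\ge\langle M(\nu),M(\nu')\rangle,\quad\text{with equality if and only if }E(\nu)\perp E(\nu').\tag{3.1}$$
Indeed, the right side is the value of the independent coupling, and of every coupling when the two spaces are orthogonal. Conversely, if the independent coupling is optimal, its support is monotone. Thus $\langle u-u',v-v'\rangle\ge0$ for all $u,u'\in\operatorname{supp}\nu$ and $v,v'\in\operatorname{supp}\nu'$. Exchanging $v$ and $v'$ gives orthogonality.

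**Proposition 3.3.** *If $\mathcal K$ has an exact representation $(\mu_x)$ on $\mathbb R^N$, then there are measures $\nu_x$ on $\mathbb R^N$ with second moments $\operatorname{tr}x$ such that $C(\nu_x,\nu_y)=F(x,y)$ for all $x,y\in\mathcal K$.*

*Proof.* Fix $x$ and $0<\tau<t$. Take $U_\tau\sim\mu_{\tau^2x}$, and couple $U_0\sim\mu_0$ and $U_t\sim\mu_{t^2x}$ optimally with it. Since $\mathrm d(\lambda^2x,\lambda'^2x)=(\lambda-\lambda')^2\operatorname{tr}x$ for $\lambda,\lambda'\ge0$, the triangle inequality in $L^2$ is an equality for $U_0,U_\tau,U_t$. Hence
$$\frac{U_\tau}\tau-\frac{U_t}t=\Big(\frac1\tau-\frac1t\Big)U_0.$$
The laws of $U_t/t$ are therefore Cauchy for $W_2$ as $t\to\infty$. Let $\nu_x$ be their limit. Homogeneity of d gives $W_2^2(\nu_x,\nu_y)=\mathrm d(x,y)$, and $\nu_0$ is the point mass at the origin. Both assertions now follow from (1.1). $\square$

**Proposition 3.4.** *Let $(\nu_x)$ be as in Proposition 3.3, and let $c$ be a primitive idempotent of $\mathbb V_l$. Then $M(\nu_c)=0$ and $\dim E(\nu_c)\ge\delta(a_l)$.*

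*Proof.* Choose a primitive idempotent $c'\in\mathbb V_l$ orthogonal to $c$. The subalgebra $\{x\mid(c+c')\circ x=x\}$ is the algebra of $\mathcal K^{a_l+2}$. It contains the primitive idempotents $c_i^\pm=\frac12(1,\pm p_i)$, where $p_0,\dots,p_{a_l}$ is an orthonormal basis chosen so that $c_0^+=c$. Denote their measures by $\nu_i^\pm$. By (2.1),
$$C(\nu_i^+,\nu_i^-)=0,\qquad C(\nu_i^\sigma,\nu_j^\tau)=1/\sqrt2\quad(i\ne j,\ \sigma,\tau\in\{+,-\}).$$

Let $i\neq j$ and $U\sim\nu_i^\sigma$. Couple $V\sim\nu_j^+$ and $W\sim\nu_j^-$ optimally with $U$. Then
$$\mathbb E\|\sqrt2U-V-W\|^2=2\,\mathbb E\langle V,W\rangle\le0.$$
Now take $U',U''\sim\nu_i^{-\sigma}$, coupled optimally with $V$ and with $W$, respectively. The same computation applies with $V$ or $W$ in the role of $U$. Thus, almost surely,
$$\sqrt2U=V+W,\qquad\sqrt2V=U+U',\qquad\sqrt2W=U+U''.\tag{3.2}$$
It follows that
$$U'=-U''=(V-W)/\sqrt2.\tag{3.3}$$

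In particular, all the measures $\nu_i^\pm$ have mean zero. So $E_i^\pm:=E(\nu_i^\pm)$ is the linear span of the support, and it is nonzero. By (3.1), $E_i^+\perp E_i^-$. By (3.2), the space $E=E_i^+\oplus E_i^-$ does not depend on $i$.

Let $\gamma_i$ be the symmetric involution of $E$ that equals $\pm I$ on $E_i^\pm$. Equations (3.2) and (3.3) give $\gamma_jU=U'$. Hence $\gamma_j$ exchanges $E_i^+$ and $E_i^-$, which means that $\gamma_i\gamma_j=-\gamma_j\gamma_i$. We conclude that $\dim E_0^+=\frac12\dim E\ge\delta(a_l)$. $\square$

**Proposition 3.5.** *Every symmetric cone satisfies $w(\mathcal K)\ge N_*$.*

*Proof.* Let $(\nu_x)$ be measures on $\mathbb R^N$ as in Proposition 3.3, and fix a Jordan frame of $\mathbb V$. Then $C(\nu_c,\nu_{c'})=0$ for distinct members $c,c'$ of the frame. Consider the members that lie in $\mathbb V_1,\dots,\mathbb V_m$. By Proposition 3.4 and (3.1), their spaces $E(\nu_c)$ are mutually orthogonal and span a space $E_*$ of dimension at least $N_0$. In particular, $N\ge N_0$.

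Let $M_i$ and $E_i$, for $1\le i\le k$, be the means and spaces belonging to the other members. By (3.1), $E_i\perp E_*$ and $\langle M_i,M_j\rangle\le0$ for $i\neq j$. Join $i$ and $j$ by an edge when $\langle M_i,M_j\rangle<0$. For indices in different components of this graph, $M_i\perp M_j$, and then also $E_i\perp E_j$ by (3.1).

The Gram matrix of the means in one component is irreducible and has nonpositive off-diagonal entries. By the Perron–Frobenius theorem its least eigenvalue is simple, so its corank is at most one. If $\rho$ components have a singular Gram matrix, the means therefore span a space of dimension $k-\rho$. Hence $k-\rho\le N$.

Each of these $\rho$ components contains an index with $E_i\ne\{0\}$. For a single vertex, this holds because $M_i=0$ while the second moment is one. For a larger component, it follows from (3.1) applied to an edge. Hence $N_0+\rho\le N$. Adding the last two inequalities gives $N_0+k\le2N$. $\square$

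**Theorem 3.6.** *If $\mathcal K$ has an exceptional factor, then $w(\mathcal K)=\infty$. Otherwise $w(\mathcal K)=N_*$. In particular, for $n\ge3$,*
$$w(\mathcal K^n)=2\delta(n-2)\ge2^{(n-2)/2}.$$

*Proof.* Combine Theorem 2.3 with Propositions 3.2 and 3.5. $\square$

**Remark 3.7.** The bound $N\ge w(\mathcal K)$ also holds for every exact Procrustes representation of $\mathcal K$ with a closed group $G\subset O(N)$. Indeed, the laws of $g\phi(x)$, with $g$ Haar distributed in $G$, form an exact Wasserstein representation on $\mathbb R^N$.

Unlike the obstruction of Section 2, the exponential bound does not survive a small error.

**Theorem 3.8.** *For $n\ge3$ and $0<\varepsilon\le1$, the whole cone $\mathcal K^n$ has a Wasserstein representation with error $\varepsilon$ on $\mathbb R^N$, where $N\le C_0\,\varepsilon^{-2}n^2\log n$ and $C_0$ is an absolute constant.*

*Proof.* We construct an exact representation with low-dimensional supports, and then apply a random projection of Johnson–Lindenstrauss type.

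For nonzero $x=(x_0,\bar x)\in\mathcal K^n$, the vector $p_x=(\bar x,\sqrt{\det x})/x_0$ is a unit vector in $\mathbb R^n$. Formula (2.2) of [13] can be written as
$$F(x,y)=\tfrac12\sqrt{\operatorname{tr}x\operatorname{tr}y}\ \|p_x+p_y\|.\tag{3.4}$$

Let $\gamma_1,\dots,\gamma_n$ be anticommuting symmetric involutions of some $\mathbb R^L$, and put $\gamma(p)=\sum p_i\gamma_i$. The products of an even number of matrices $\gamma(p)$ with $\|p\|=1$ form a compact group $G$, the image of $\mathrm{Spin}(n)$. For a unit vector $p$, the set $G_p=\{g\in G\mid g\gamma_1g^{-1}=\gamma(p)\}$ is a left coset of the centralizer of $\gamma_1$. We give it the translate of the Haar measure of that centralizer.

Fix a unit vector $u_0$ with $\gamma_1u_0=u_0$. Let $\mu_x$ be the law of $\sqrt{\operatorname{tr}x}\,gu_0$ for random $g\in G_{p_x}$, and let $\mu_0$ be the point mass at the origin. Note that $\gamma(p)gu_0=gu_0$ for $g\in G_p$. These eigenspaces also underlie the foliations in [14].

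If unit vectors $u,v$ satisfy $\gamma(p)u=u$ and $\gamma(q)v=v$, then
$$2\langle u,v\rangle=\langle u,\gamma(p+q)v\rangle\le\|p+q\|.$$
For $p=-q$, equality always holds. Otherwise, the element $R=\gamma(p+q)\gamma(p)/\|p+q\|$ of $G$ carries $G_p$ with its measure to $G_q$, and equality holds for $v=Ru$. By (3.4), this has two consequences:

- each point of $\operatorname{supp}\mu_x$ has squared distance at least $\mathrm d(x,y)$ from each point of $\operatorname{supp}\mu_y$;
- some coupling of $\mu_x$ and $\mu_y$ attains this value almost surely.

It now suffices to find a linear map $T:\mathbb R^L\to\mathbb R^N$ with
$$\|v\|^2\le\|Tv\|^2\le(1+\varepsilon)\|v\|^2\tag{3.5}$$
for all differences $v$ of points of $\mathbb R_+Gu_0$. The images of the $\mu_x$ under $T$ then form the required representation.

A rotation of $\mathbb R^n$ is a product of at most $n$ reflections. After padding, every element of $\mathbb R_+G$ therefore has the form $\gamma(y_1)\cdots\gamma(y_{2n})$ with $y_i\in\mathbb R^n$. So the differences $v$ are values of one polynomial map of degree $2n$ in $4n^2$ variables. Let $\Sigma$ be the set of nonzero differences, normalized to unit length.

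A family of sets defined by one polynomial inequality of degree $\Delta$ with $\ell$ real parameters has VC dimension at most $2\ell\log_2(8\mathrm e\Delta)$, where $\mathrm e$ is Euler's number [6]. The half-spaces $H_v=\{z\mid\langle z,v\rangle>0\}$, $v\in\Sigma$, thus form a class of VC dimension $J=O(n^2\log n)$.

We finish with three standard estimates, in which $C_1,C_2,C_3$ are absolute constants.

First, under any probability measure, a class of VC dimension $J$ has $L^2$ covering numbers at most $(2/t)^{C_1J}$ at scales $0<t<1$ [16, Theorem 8.3.18]. The standard Gaussian measure of $H_v\triangle H_{v'}$ is $1/\pi$ times the angle between $v$ and $v'$. Hence the logarithm of the Euclidean covering number of $\Sigma$ at scale $t\le 2$ is $O(J\log(4/t))$.

Second, Dudley's entropy integral [16, Section 8.1] turns this into $\mathbb E\sup_{v\in\Sigma}|\langle z,v\rangle|\le C_2\sqrt J$ for a standard Gaussian vector $z$.

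Third, let $\Gamma$ be an $N\times L$ standard Gaussian matrix. The matrix deviation inequality [16, Theorem 9.1.1] states that
$$\mathbb E\sup_{v\in\Sigma}\big|\|\Gamma v\|-\sqrt N\big|\le C_3\,\mathbb E\sup_{v\in\Sigma}|\langle z,v\rangle|.$$
For a suitable $N=O(J/\varepsilon^2)$, the supremum on the left is at most $\varepsilon\sqrt N/10$ for some realization of $\Gamma$. A multiple of this realization satisfies (3.5). $\square$

## 4. Concluding remarks

The semi-distance of [13] is a squared Wasserstein distance over a Hilbert space exactly when the cone has no exceptional factor. In that case Gaussian measures attain the least possible dimension. On the exceptional cone, neither description in (1.2) can be recovered with error below $10^{-6}$, whatever group or measures are used.

We have not determined the optimal error, and the following questions remain open.

- For the elements of rank at most one in the exceptional cone, the infimum of the possible errors lies between $10^{-6}$ and $1/17$. Is Proposition 2.4 optimal, and what is the value for the whole cone?
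- Our 51 points include orthogonal pairs. Does some small open subset of the exceptional cone have a $0$-lift?
- What is the correct dependence on $n$ and $\varepsilon$ in Theorem 3.8?
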